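# The Exact Number of Driver Nodes Needed to Control a Square in the Infinite Square Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy needed to steer part of a network is governed by the output controllability Gramian. Klickstein and Sorrentino computed this Gramian for infinite lattices and proposed it as a substitute for that of a finite lattice. The substitute predicts a finite worst-case energy only when it is nonsingular. Here we determine how many driver nodes this takes in the nearest neighbor lattice $\mathbb Z^2$, with uniform edge weights and self-loops and with drivers allowed anywhere. For an $n\times n$ square of targets, the minimum is exactly $\lfloor\frac23\lceil n/2\rceil\rfloor+1$. For $n\ge3m$, the largest rank attained by $m$ drivers is exactly $4m(n-m)+4\lfloor(m-1)^2/4\rfloor$. For an $n_1\times n_2$ rectangle, the minimum is $\frac13\big(n_1+n_2-\sqrt{n_1^2-n_1n_2+n_2^2}\,\big)$ up to an additive logarithmic term. We then show that the same minimum decides whether the worst-case energy can stay bounded as a finite lattice grows around the targets.

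## I. INTRODUCTION

Research on network control asks which nodes must receive an input [1], how much energy the inputs must supply [2], [3], and how both answers change when only part of the network is steered [4], [5]. Lattices are among the few large networks for which the energy can be written down. Klickstein and Sorrentino [6] expressed the Gramian of the infinite lattice through modified Bessel functions. They found numerically that it reproduces the energy of a $21\times21$ lattice with one driver and three targets. Related work treats general lattice couplings and the growth of energy with distance [7], [8]. These energy formulas presuppose that the targets are controllable.

On a lattice this assumption is delicate. Arbitrarily large finite grids are controllable from one node (see [9] for Laplacian dynamics, and Section IV). In the infinite lattice, however, nearby values of the Green function are tied together by linear recurrences [10], [11]. Distance arguments, as in [12], show that $n$ drivers along one side control an $n\times n$ square. We know of no earlier determination of the optimal number or of its leading constant.

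A driver node is one that carries its own input, and a target node is one whose final state is prescribed. Drivers may be placed anywhere, inside or outside the target set.

In this paper, we prove that in $\mathbb Z^2$ with uniform weights the optimal number for the square is
$$\Big\lfloor\tfrac23\lceil n/2\rceil\Big\rfloor+1\approx \frac n3 .$$
One driver can reach $4n-4$ dimensions when $n\geq 2$, which would suggest $n/4$. The true constant is larger because the subspaces reached by different drivers must overlap, and we compute this overlap exactly when $n$ is at least three times the number of drivers (Theorem 1). We then obtain the sharp leading term for every rectangle (Theorem 2) and apply the results to finite lattices (Theorem 3).

## II. BACKGROUND

### A. Graphs

Nodes are points $\mathbf i=(i_1,i_2)\in\mathbb Z^2$, and nodes at distance one are adjacent. Let $J$ be the $0/1$ adjacency operator. As in [6], edges have weight $s>0$ and self-loops have weight $-p<0$, so $A=-pI+sJ$. A finite lattice is obtained by restricting $A$ to a finite set $\Lambda\subset\mathbb Z^2$. The lattice is infinite until Section IV.

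The target set $\mathcal T$ is an axis-parallel rectangle of $n_1\times n_2$ nodes. The driver set $\mathcal D$ has $m\geq1$ nodes.

### B. Minimum Energy Control of Linear Systems

Consider $\dot{\mathbf x}=A\mathbf x+B\mathbf u$ with output $C\mathbf x$, where $B$ and $C^T$ are the coordinate inclusions of $\mathcal D$ and $\mathcal T$. For $t_f>0$ the output Gramian is
$$\bar W=\int_0^{t_f}Ce^{At}BB^Te^{At}C^T\,dt. \tag{1}$$
The drivers *control* $\mathcal T$ if $\bar W$ is nonsingular. Changing the output by $\mathbf b$ then costs energy $\mathbf b^T\bar W^{-1}\mathbf b$ [5]. The worst-case energy over unit vectors is $1/\mu_{\min}$, where $\mu_{\min}$ is the smallest eigenvalue of $\bar W$.

Expanding the exponential in (1) shows that $f\in\mathbb R^{\mathcal T}$ lies in $\ker\bar W$ if and only if
$$\sum_{\mathbf i\in\mathcal T}f(\mathbf i)\,(J^\ell)_{\mathbf i,\mathbf a}=0\qquad\text{for all }\ell\ge0,\ \mathbf a\in\mathcal D. \tag{2}$$
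The kernel therefore does not depend on $p$, $s$ or $t_f$. Let $\nu_m(n_1,n_2)$ be its smallest dimension over all sets of $m$ drivers. Let $m^*(n_1,n_2)$ be the least $m$ with $\nu_m(n_1,n_2)=0$.

### C. Hermite Polynomials

Define $h_l$ by $e^{w(Y+Y^2)}=\sum_l h_l(w)Y^l$. Then
$$h_l(w)=w^{\lceil l/2\rceil}q_l(w),\qquad \deg q_l=\lfloor l/2\rfloor,\qquad q_l(0)\ne0 .$$
Comparing generating functions gives $h_l(-2x^2)=(-2x)^l\mathrm{He}_l(x)/l!$, where $\mathrm{He}_l$ is the monic Hermite polynomial.

Schur [13] proved that $\mathrm{He}_{2k}(x)$ for $k\ge2$ and $\mathrm{He}_{2k+1}(x)/x$ for $k\ge1$ are irreducible over $\mathbb Q$ (see also [14, Sec. 1]). Since $q_2$ is linear, every nonconstant $q_l$ is irreducible. Two of them have equal degree only for consecutive indices, and consecutive Hermite polynomials have no common zero. Hence **the polynomials $q_l$ are pairwise coprime**.

### D. Generic Points

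Call a point *generic* if its coordinates are algebraically independent over $\mathbb Q$. We use three elementary facts.

1. A matrix of polynomials with rational coefficients has its maximal rank outside the zero set of some nonzero polynomial. This rank is attained at generic points and at some integer points. Finitely many such conditions can be met at once.
2. If a limit of linear maps between fixed finite-dimensional spaces is injective, then so are the maps close to the limit.
3. Suppose a space of polynomials in two variables is spanned by at most $j$ polynomials with rational coefficients. Then no nonzero member vanishes at $j$ jointly generic points.

## III. RESULTS

We first rewrite (2) as an interpolation problem and derive a lower bound on $\nu_m$. We then construct drivers that attain it. The construction follows the general method of proving an interpolation problem nonsingular by degenerating it, as in [15].

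### A. The Kernel of the Output Gramian

Split $\mathcal T$ into two classes by the parity of $i_1+i_2$, and fix a nonempty class $\mathcal C$. Let $c_\pm$ be the least value of $i_1\pm i_2$ on $\mathcal C$. Index the diagonals of $\mathcal C$ by
$$\sigma=\tfrac12(i_1+i_2-c_+)\in\{0,\dots,P\},\qquad \tau=\tfrac12(i_1-i_2-c_-)\in\{0,\dots,Q\},$$
where $P$ and $Q$ are the largest values taken. For a driver $\mathbf a=(a_1,a_2)$ put
$$\alpha=\tfrac12(P+c_+-a_1-a_2),\qquad \beta=\tfrac12(Q+c_--a_1+a_2),$$
$$\xi,\bar\xi=\tfrac12(\ell+P)\pm\alpha,\qquad \eta,\bar\eta=\tfrac12(\ell+Q)\pm\beta .$$
With $U,V=(i_1-a_1)\pm(i_2-a_2)$ we have
$$\tfrac12(\ell+U)=\xi-P+\sigma,\qquad \tfrac12(\ell-U)=\bar\xi-\sigma,$$
and likewise for $V$.

In diagonal coordinates, a lattice walk is a pair of unconstrained $\pm1$ walks. This classical observation gives, for $\ell\equiv U \pmod 2$,
$$(J^\ell)_{\mathbf i,\mathbf a}=\binom{\ell}{\frac{\ell+U}2}\binom{\ell}{\frac{\ell+V}2}=\frac{\ell!^2}{\xi!\,\bar\xi!\,\eta!\,\bar\eta!}\,\Phi_{\mathbf i},\qquad 
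\Phi_{\mathbf i}=[\xi]_{P-\sigma}[\bar\xi]_\sigma[\eta]_{Q-\tau}[\bar\eta]_\tau . \tag{3}$$
Here $[x]_k=x(x-1)\cdots(x-k+1)$, and the reciprocal factorial of a negative integer is zero. For the other parity of $\ell$, the walk count vanishes on $\mathcal C$.

The prefactor in (3) is constant on $\mathcal C$ and positive for large $\ell$. Define
$$S_f(\ell,\alpha,\beta)=\sum_{\mathbf i\in\mathcal C}f(\mathbf i)\Phi_{\mathbf i},$$
a polynomial of total degree at most $P+Q$. Then (2) says:

> For each class and each driver, $S_f(\cdot,\alpha,\beta)$ is the zero polynomial in $\ell$.

These equations form a matrix $M$ whose entries are polynomials in the driver coordinates. We may therefore allow real driver positions, and $\nu_m$ is the nullity of $M$ at generic positions.

Finally, $\ell=\xi+\bar\xi-P$ gives
$$\ell\,[\xi]_{P-\sigma}[\bar\xi]_\sigma=\xi[\xi-1]_{P-\sigma}[\bar\xi]_\sigma+\bar\xi[\xi]_{P-\sigma}[\bar\xi-1]_\sigma .$$
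Multiplying by the same identity for $\eta$ yields
$$\begin{aligned}\ell^2S_f(\ell,\alpha,\beta)={}&\xi\eta\,S_f(\ell-1,\alpha-\tfrac12,\beta-\tfrac12)+\xi\bar\eta\,S_f(\ell-1,\alpha-\tfrac12,\beta+\tfrac12)\\&+\bar\xi\eta\,S_f(\ell-1,\alpha+\tfrac12,\beta-\tfrac12)+\bar\xi\bar\eta\,S_f(\ell-1,\alpha+\tfrac12,\beta+\tfrac12).\end{aligned}\tag{4}$$

### B. A Lower Bound for Every Driver Set

Let $n_1,n_2\ge2m$, so that $P,Q\ge 2m-2$, and take $m$ generic drivers. For $0\le j\le m$, let $\mathcal K_j$ be the kernel defined by the first $j$ of them. Fix $f\in\mathcal K_j$ and a class. We show that $S_f$ obeys three kinds of constraints, none of which depends on where the next driver is placed.

**(a) $f$ vanishes on every diagonal with at most $j$ nodes, and each such diagonal forces $S_f$ to vanish on a plane.**

These diagonals lie next to the corners, and we work inward. Suppose $f$ vanishes on the diagonals $\sigma<k$, and the diagonal $\sigma=k$ has at most $j$ nodes. On the plane $\bar\xi=k$ the terms with $\sigma>k$ vanish, so
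$$S_f=k!\,[\xi]_{P-k}\sum_{\mathbf i\in\mathcal C:\ \sigma=k}f(\mathbf i)\,[\eta]_{Q-\tau}[\bar\eta]_\tau .$$
The pair $(\eta,\bar\eta)$ is a coordinate system on this plane. The lines $\{(\alpha,\beta)\text{ fixed}\}$ of the $j$ drivers meet the plane at jointly generic points. By fact 3, the sum is identically zero.

The polynomials $[\eta]_{Q-\tau}[\bar\eta]_\tau$ have distinct leading monomials. Hence $f$ vanishes on the diagonal, and $S_f$ vanishes on the plane. The other three corners are treated with the planes $\xi=k$, $\bar\eta=k$ and $\eta=k$.

**(b) The degree of $S_f$ in $\ell$ is at most $P+Q-\lceil j/2\rceil$.**

Suppose $S_f\ne0$, and let $\ell^{P+Q-k}S_k(\alpha,\beta)$ be its leading term in $\ell$. Then $\deg S_k\le k$. Comparing leading coefficients in (4) gives
$$S_k(\alpha,\beta)=\tfrac14\sum_{\pm,\pm} S_k(\alpha\pm\tfrac12,\beta\pm\tfrac12).$$
The top homogeneous part of any polynomial solution of this equation is harmonic. So the solutions of degree at most $k$ form a space of dimension at most $2k+1$. Since $S_k\neq0$ vanishes at $j$ generic points, $2k+1>j$, that is, $k\ge\lceil j/2\rceil$. (A first nonzero harmonic polynomial is used in a similar way for circular means in [16].)

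**(c) $S_f$ vanishes on the planes $\ell=-1,\dots,-\lceil j/2\rceil$.**

Let $0\le k<\lceil j/2\rceil$. On the plane $\ell=-k-1$ we have $\xi+\bar\xi=P-k-1$. For each integer $\xi\in[0,P-k-1]$, both $\xi$ and $\bar\xi$ are nonnegative integers, and either $\xi<P-\sigma$ or $\bar\xi<\sigma$. Thus $[\xi]_{P-\sigma}[\bar\xi]_\sigma$ is divisible by $[\xi]_{P-k}$. The same holds for $\eta$, so on this plane
$$S_f=[\xi]_{P-k}[\eta]_{Q-k}\,T(\xi,\eta),$$
where $T$ has degree at most $k$ in each variable.

If $k=0$, then $T$ is constant. If $k\ge1$, then $S_f$ vanishes on $\ell=-k$ by induction. On that plane $\xi[\xi-1]_{P-k}=-\bar\xi[\xi]_{P-k}$, and similarly for $\eta$. Equation (4) therefore reduces to
$$T(\xi,\eta)-T(\xi-1,\eta)-T(\xi,\eta-1)+T(\xi-1,\eta-1)=0 .$$
Hence $T$ is a polynomial in $\xi$ plus a polynomial in $\eta$. In either case $T$ lies in a space of dimension $2k+1\le j$, and fact 3 gives $T=0$.

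**Counting.** Let $j<m$. Let $P_j$ and $Q_j$ be the numbers of diagonals of $\mathcal C$, in the two directions, that have more than $j$ nodes. In each direction, $\mathcal T$ has $n_1+n_2-1-2j$ such diagonals, and they alternate between the classes. Thus $P_j,Q_j\ge 2m-1-j\ge j+1$.

Restrict $S_f$ to the line of driver $j+1$. The planes in (a) and (c) give $P+Q+2-P_j-Q_j+\lceil j/2\rceil$ prescribed roots, which are distinct because the driver is generic. By (b), the restrictions lie in a space of dimension
$$P_j+Q_j-1-2\lceil j/2\rceil\ \ge 0 .$$
Adding the two classes gives
$$\dim\mathcal K_j-\dim\mathcal K_{j+1}\le2(n_1+n_2)-4-4j-4\lceil j/2\rceil .$$
Now sum over $0\le j<m$, using
$$\sum_{j<m}\lceil j/2\rceil=\binom m2-\Big\lfloor\frac{(m-1)^2}4\Big\rfloor .$$
We have proved the following.

**Proposition 1.** *If $n_1,n_2\ge2m$, then*
$$\nu_m(n_1,n_2)\ge(n_1-2m)(n_2-2m)-4\big\lfloor(m-1)^2/4\big\rfloor. \tag{5}$$

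### C. Distant Drivers

To show that (5) can be attained, we move the drivers far from $\mathcal T$ and reach a simpler system. Define $H_l$ by
$$e^{w(bY+cY^2)}=\sum_lH_l(b,c;w)Y^l .$$
Given pairs $(b_j,c_j)$, consider the equations
$$\sum_{l=0}^{N_2-1}R_l(w)H_l(b_j,c_j;w)\equiv0,\qquad j=1,\dots,m, \tag{6}$$
in unknown polynomials $R_l$ of degree less than $N_1$.

Suppose that (6) has only the zero solution for some complex pairs. By fact 1 we may choose real pairs, with $c_j>0$, for which this holds both for $(b_j,c_j)_j$ and for $(-b_j,-c_j)_j$. Then, for each sign, the vectors
$$\mathbf h_j^\pm(w)=\big(w^dH_l(\pm b_j,\pm c_j;w)\big)_{d<N_1,\ l<N_2},\qquad 1\le j\le m,\quad w<0,$$
span $\mathbb R^{N_1N_2}$.

Let $\mathcal T$ be a fixed $2N_1\times2N_2$ rectangle. Dropping the index $j$, place each driver at
$$\mathbf a=(-\lambda_1\varepsilon^{-3},-\lambda_2\varepsilon^{-2}),\qquad\lambda_1=\frac1{2c},\quad\lambda_2=\frac b{2c}.$$
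Put $X=\varepsilon i_1$ and $Y=\varepsilon^2i_2$, so that
$$U,V=\lambda_1\varepsilon^{-3}+X\varepsilon^{-1}\pm(\lambda_2+Y)\varepsilon^{-2}.$$
A vector in $\ker M$ is orthogonal to $(\Phi_{\mathbf i})_{\mathbf i\in\mathcal C}$ for every real $\ell$. We use two choices of $\ell$ for each $w<0$. The estimates below follow from $\Gamma'(z)/\Gamma(z)=\log z+O(1/|z|)$ in the right half-plane. They hold as $\varepsilon\to0$, uniformly for complex $|X|,|Y|\le1$.

*First choice: $\ell=-2\lambda_1\varepsilon^{-4}/w$.* Up to a nonzero factor independent of $\mathbf i$, we have $\Phi_{\mathbf i}=\varphi(U)\varphi(V)$, where
$$\varphi(U)=\frac1{\Gamma(1+\frac{\ell+U}2)\,\Gamma(1+\frac{\ell-U}2)},\qquad(\log\varphi)'(U)=-\operatorname{artanh}\frac U\ell+O(\varepsilon^4).$$
Write $F=\varphi(U)\varphi(V)$. Since $U/\ell$ and $V/\ell$ are $O(\varepsilon)$,
$$\partial_X\log F=-\frac{U+V}{\varepsilon\ell}+o(1)\to w,\qquad\partial_Y\log F=-\frac{U-V}{\varepsilon^2\ell}+o(1)\to w(b+2cY).$$

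*Second choice: $\ell=-\lambda_1w\,\varepsilon^{-2}/2$.* Now $\bar\xi$ and $\bar\eta$ are large and negative, and we use $[\bar\xi]_\sigma=(-1)^\sigma\Gamma(\sigma-\bar\xi)/\Gamma(-\bar\xi)$. On $\mathcal C$, the sign $(-1)^{\sigma+\tau}$ is a constant multiple of $(-1)^{i_1}$. Up to a nonzero constant we obtain $\Phi_{\mathbf i}=(-1)^{i_1}\varphi(U)\varphi(V)$, where now
$$\varphi(U)=\frac{\Gamma(\frac{U-\ell}2)}{\Gamma(1+\frac{\ell+U}2)},\qquad(\log\varphi)'(U)=-\operatorname{artanh}\frac\ell U+O(\varepsilon^3).$$
For $F=\varphi(U)\varphi(V)$ this gives
$$\partial_X\log F=-\frac{\ell(U+V)}{\varepsilon UV}+o(1)\to w,\qquad\partial_Y\log F=\frac{\ell(U-V)}{\varepsilon^2UV}+o(1)\to-w(b+2cY).$$

After normalizing $F(0,0)=1$, the two holomorphic functions therefore converge uniformly to $e^{w(X\pm(bY+cY^2))}$.

Each class is the union of two $N_1\times N_2$ grids of spacing two, on which $i_1$ has opposite parities. On each grid, replace the values of a function by $d!$ times its divided differences of order $(d,l)$ in $(X,Y)$, for $d<N_1$ and $l<N_2$. This is an invertible linear map. By Cauchy's formula, the resulting entries converge to $\partial_X^d\partial_Y^l/l!$ of the limit function at the origin.

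The two choices of $\ell$ thus give vectors converging, up to sign, to
$$(\mathbf h_j^+(w),\ \mathbf h_j^+(w))\qquad\text{and}\qquad(\mathbf h_j^-(w),\ -\mathbf h_j^-(w)).$$
Finitely many of these limits form a basis of $\mathbb R^{2N_1N_2}$. Hence $M$ is injective for small $\varepsilon$, and by fact 1 it is injective at some integer driver positions.

**Proposition 2.** *If (6) has only the zero solution for some pairs $(b_j,c_j)$, then $\nu_m(2N_1,2N_2)=0$.*

### D. The Reduced System

Write $N_1=m+k$ and $N_2=m+r$ with $k,r\ge0$. Take $(b_j,c_j)=(z_j,z_j^2)$ with the $z_j$ distinct and nonzero, so that $H_l=z_j^lh_l(w)$. Let $\prod_j(z-z_j)=\sum_d\gamma_dz^d$, with $\gamma_d=0$ outside $0\le d\le m$. Then (6) says that
$$\sum_lR_l(w)h_l(w)z^l=\Big(\sum_d\gamma_dz^d\Big)\sum_{i=0}^{r-1}G_i(w)z^i$$
for some polynomials $G_i$.

Since $\gamma_0\ne0$, comparing coefficients of $z^0,z^1,\dots$ gives $\deg G_i<N_1+i$. Since $\gamma_m\ne0$, comparing from the top power downward shows that $w^{\lceil(m+i)/2\rceil}$ divides $G_i$. Writing $G_i=w^{\lceil(m+i)/2\rceil}g_i$, we obtain
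$$\begin{gathered}\deg g_i<k+\Big\lfloor\frac{m+i}2\Big\rfloor\qquad(0\le i<r),\\ q_l\ \Big|\ \sum_i\gamma_{l-i}\,w^{\lceil(m+i)/2\rceil}g_i\qquad(0\le l<m+r).\end{gathered}\tag{7}$$

Call a triple $(k,r,m)$ of nonnegative integers *rigid* if (7) has only the zero solution for some $\gamma\in\mathbb C^{m+1}$. The same then holds for generic $\gamma$, whose polynomial has $m$ distinct nonzero roots. By Proposition 2, for $m\ge1$,
$$(k,r,m)\text{ rigid}\quad\Longrightarrow\quad\nu_m\big(2(m+k),\,2(m+r)\big)=0. \tag{8}$$
Every triple with $r=0$ is rigid. We now show how to reduce $r$.

Take integers $\kappa\ge1$ and $1\le\rho\le r$ with $2\kappa\rho\le m$. Set
$$(k',r',m')=(k+\kappa\rho,\ r-\rho,\ m-2\kappa\rho),\qquad\omega=\kappa(m+r-1)-\kappa(\kappa+1)\rho-k. \tag{9}$$
Assume that $\omega\ge0$ and that $(k',r',m')$ is rigid. Let $\gamma'$ witness this, normalized so that $\gamma'_{m'}=1$. Put $K=m'+r'$.

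*Splitting the system.* Given $\gamma''_0=1,\gamma''_1,\dots,\gamma''_{2\kappa\rho}$, set
$$\gamma_d=\gamma'_d\quad(d\le m'),\qquad\gamma_{m'+d}=\varepsilon^{2d}\gamma''_d\quad(0\le d\le2\kappa\rho).$$
Substitute $g_{r'+i}=\varepsilon^{2i+1}\tilde g_i$ for $0\le i<\rho$. In (7), the term containing $\gamma_d$ and the $i$th unknown now carries the power of $\varepsilon$ with exponent
$$2(d-m')_++\big(2(i-r')+1\big)_+ .$$
For $l=d+i<K$, this exponent is zero exactly when $d\le m'$ and $i<r'$. For $l\ge K$, it is at least $2(l-K)+1$, with equality exactly when $d\ge m'$ and $i\ge r'$.

Divide each condition with $l\ge K$ by $\varepsilon^{2(l-K)+1}$, and let $\varepsilon\to0$. The system splits in two. The first part is (7) for $(k',r',m')$, up to a factor $w^{\kappa\rho}$ that is coprime to every $q_l$. It has only the zero solution. The second part is
$$q_{K+l}\ \Big|\ \sum_{i=0}^{\rho-1}\gamma''_{l-i}\,w^{\lceil(m+r'+i)/2\rceil}\tilde g_i\qquad\big(0\le l<(2\kappa+1)\rho\big). \tag{10}$$

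*Separating the unknowns in (10).* Write $\bar d\in[0,2\rho)$ for the residue of $d$ modulo $2\rho$, and put $\theta(d)=\bar d(2\rho-\bar d)$. Choose $\gamma''_d=\delta^{\theta(d)}$, and rescale $\tilde g_i$ by $\delta^{2i(i+1-\rho)}$. In condition $l$, the exponent of $\delta$ on $\tilde g_i$ is
$$\theta(l-i)+2i(i+1-\rho)=\begin{cases}\big(i-(2\rho-1-\bar l)\big)^2+\text{const},&i\le\bar l,\\[2pt](i+\bar l+1)^2+\text{const},&i\ge\bar l,\end{cases}$$
where the constants do not depend on $i$.

Over $0\le i<\rho$ this has a unique minimum. It occurs at $i=\bar l$ if $\bar l<\rho$, and at $i=2\rho-1-\bar l$ otherwise. In both cases $0\le l-i\le2\kappa\rho$, so the minimizing term is present in (10).

Divide each condition by its smallest power of $\delta$ and let $\delta\to0$. In the limit, $\tilde g_i$ must be divisible by $q_{K+l}$ for the $2\kappa+1$ indices
$$l=2c\rho+i\quad(0\le c\le\kappa),\qquad l=2c\rho+2\rho-1-i\quad(0\le c<\kappa).$$
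These polynomials are pairwise coprime, so their product divides $\tilde g_i$.

For each $c<\kappa$, the two values of $K+l$ have odd sum, so the two degrees add to $K+2c\rho+\rho-1$. The remaining value is $K+2\kappa\rho+i=m+r'+i$. The product therefore has degree
$$\kappa(K-1)+\kappa^2\rho+\Big\lfloor\frac{m+r'+i}2\Big\rfloor=\omega+k+\Big\lfloor\frac{m+r'+i}2\Big\rfloor .$$
Since $\omega\ge0$, this exceeds the degree allowed for $\tilde g_i$ in (7). So $\tilde g_i=0$. Applying fact 2, first to $\delta$ and then to $\varepsilon$, proves the following.

**Proposition 3.** *Let $\kappa\ge1$, $1\le\rho\le r$ and $2\kappa\rho\le m$. If $\omega\ge0$ in (9) and $(k',r',m')$ is rigid, then $(k,r,m)$ is rigid.*

### E. Square Target Sets

Take $k=\lfloor(m-1)/2\rfloor$ and $r=\lfloor m/2\rfloor$. Then
$$k+r=m-1,\qquad kr=\lfloor(m-1)^2/4\rfloor .$$
If $m=1$, then $r=0$. Otherwise, choosing $\kappa=1$ and $\rho=r$ in (9) gives $\omega=0$ and $r'=0$. In both cases $(k,r,m)$ is rigid, and (8) yields
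$$\nu_m\big(2(m+k),2(m+r)\big)=0. \tag{11}$$
This is equality in (5).

Since $r\ge k$, it follows that $m$ drivers control every square with $n\le2(m+k)$. If instead $n\ge2(m+k)+1$, then
$$(n-2m)^2\ge(2k+1)^2>4k(k+1)\ge4kr,$$
and Proposition 1 rules out every set of $m$ drivers. So $m$ drivers suffice exactly when $\lceil n/2\rceil\le\lfloor(3m-1)/2\rfloor$, that is, when $2\lceil n/2\rceil<3m$.

Equality in (5) also persists for larger rectangles. Let $n_1,n_2\ge2m$, and add a row of $n_1$ nodes. By (a) with $j=m$, at generic drivers every kernel vector of the larger rectangle vanishes on the first $m$ and last $m$ nodes of the new row. Appending these $2m$ equations to $M$ does not raise its maximal rank. They therefore hold at every placement where $M$ has maximal rank.

Choose integer drivers that are optimal for both rectangles. By (2), the kernel vectors that vanish on the whole new row form the kernel for the smaller rectangle. Hence
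$$\nu_m(n_1,n_2+1)\le\nu_m(n_1,n_2)+n_1-2m .$$
The right side of (5) increases by exactly $n_1-2m$, and the same argument applies to columns. Starting from (11), and noting that $2(m+k)\le2(m+r)\le3m$, we arrive at the main result.

**Theorem 1.** *In the infinite square lattice with uniform weights, for every $n\ge1$,*
$$m^*(n,n)=\Big\lfloor\tfrac23\lceil n/2\rceil\Big\rfloor+1 .$$
*Moreover, (5) is an equality whenever $n_1,n_2\ge3m$. For an $n\times n$ square,*
$$\max_{|\mathcal D|=m}\operatorname{rank}\bar W=\begin{cases}n^2,&n\le3m-2,\\[2pt]4m(n-m)+4\lfloor(m-1)^2/4\rfloor,&n\ge3m.\end{cases}$$
*For $n=3m-1$, the maximal rank is $n^2$ if and only if $m$ is odd.*

Optimal drivers can be found at random. A nonzero maximal minor of $M$ has degree at most $2n^3$ in the driver coordinates. Choose $m^*(n,n)$ drivers independently and uniformly from any square of side $Z$. By the Schwartz–Zippel lemma [17], they control $\mathcal T$ with probability at least $1-2n^3/Z$.

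### F. Rectangular Target Sets

For general rectangles we iterate Proposition 3. Put $\Delta=(m-1)^2-4kr$. We claim that
$$k\ge r\ge1,\quad m\ge1,\quad\Delta\ge4(2k+m)\lceil\log_2r\rceil\quad\Longrightarrow\quad(k,r,m)\text{ is rigid}. \tag{12}$$

If $r=1$, take all $\gamma_d=1$. Then $g_0$ is divisible by $q_0q_1\cdots q_m$. This product has degree
$$\lfloor(m-1)^2/4\rfloor+\lfloor m/2\rfloor\ge k+\lfloor m/2\rfloor,$$
so $g_0=0$.

If $r\ge2$, take $\kappa=\lfloor\sqrt{k/r}\rfloor\geq1$. Then $m-1\ge2\sqrt{kr}\ge2\kappa r$. At $\rho=r$,
$$\omega=\kappa(m-1)-\kappa^2r-k\ge-r\big(\sqrt{k/r}-\kappa\big)^2>-r .$$
Lowering $\rho$ by one raises $\omega$ by $\kappa(\kappa+1)\ge2$. So the largest $\rho\le r$ with $\omega\ge0$ satisfies $r'\le\lceil r/2\rceil<r$.

If $r'=0$, Proposition 3 applies at once. Otherwise, maximality of $\rho$ gives $\omega<\kappa(\kappa+1)\le2k/r$. Expanding (9) shows that
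$$\Delta'=\Delta-4\rho\omega\ge\Delta-8k,\qquad2k'+m'=2k+m .$$
Also $k'\geq r'$, $m'\ge1$ and $\lceil\log_2r'\rceil\le\lceil\log_2r\rceil-1$. Induction on $r$ and Proposition 3 prove (12).

Now let $n_1\ge n_2$, and define
$$\psi(x)=x^2-(n_1-2x)(n_2-2x),\qquad m_0=\tfrac13\Big(n_1+n_2-\sqrt{n_1^2-n_1n_2+n_2^2}\Big).$$
Then $\psi(m_0)=0$ and $0<m_0<n_2/2$. Also $\psi'\ge n_1$ on $[0,n_2/2]$.

If $1\le m\le m_0$, then $(n_1-2m)(n_2-2m)\ge m^2$. By (5), $m$ drivers do not suffice.

Conversely, take $m=\lceil m_0+4\log_2n_2\rceil+1$. If $m\ge\lceil n_2/2\rceil$, then (8) with $r=0$ shows that $m$ drivers suffice. Otherwise, put $k=\lceil n_1/2\rceil-m$ and $r=\lceil n_2/2\rceil-m$. Then $2k+m\le n_1$ and $2r\le n_2$, and
$$\Delta\ge\psi(m-1)\ge n_1(m-1-m_0)\ge4n_1\log_2n_2\ge4(2k+m)\lceil\log_2r\rceil .$$
By (12) and (8), $m$ drivers suffice.

**Theorem 2.** *In the infinite square lattice with uniform weights, for all $n_1\ge n_2\ge1$,*
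$$m_0<m^*(n_1,n_2)<m_0+4\log_2n_2+2 .$$

## IV. AN EXAMPLE

### A. Control Energy of a Finite Lattice

Take as target set a $21\times21$ square, the size of the finite lattice in [6], and embed it in a larger lattice. In the infinite lattice, Theorem 1 gives the following ranks out of $441$.

| Drivers $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Largest rank of $\bar W$ | 80 | 152 | 220 | 280 | 336 | 384 | 428 | 441 |

A rank test on a finite lattice can miss this obstruction entirely. Consider a $(p_1-1)\times(p_2-1)$ grid, where $p_1,p_2\ge7$ are distinct primes. The eigenvectors of $J$ are products of sines with no zero entry. The eigenvalues are $2\cos(\pi j_1/p_1)+2\cos(\pi j_2/p_2)$ with $1\le j_i<p_i$.

These eigenvalues are distinct. A coincidence would make a difference of two of the numbers $2\cos(\pi j/p_1)$ rational, because the two cyclotomic fields meet only in $\mathbb Q$. Each of these numbers is, up to sign, an element of the basis $\{2\cos(2\pi j/p_1)\}_{1\le j\le(p_1-1)/2}$. A nonzero rational involves all of the at least three basis elements, so the difference is zero. Hence any single node controls the whole grid.

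The obstruction appears instead in the energy. Let $\Lambda$ be any finite lattice that contains all nodes within graph distance $L$ of the rectangle $\mathcal T$. Place $m<m^*(n_1,n_2)$ drivers anywhere in $\Lambda$. Choose a unit vector $f$ in the kernel of the infinite-lattice Gramian for the same drivers.

We have $J_\Lambda^\ell f=J^\ell f$ for $\ell\le L$, and $\|J_\Lambda\|\le4$. By (2),
$$\|B^Te^{A_\Lambda t}f\|\le e^{-pt}\sum_{\ell>L}\frac{(4st)^\ell}{\ell!}. \tag{13}$$
The integral of the square of (13) over $[0,t_f]$ bounds $\mu_{\min}$ from above. For fixed $t_f$, we bound the sum by $e^{4st}(4st)^{L+1}/(L+1)!$. For $p>4s$, we use the triangle inequality in $L^2(0,\infty)$ together with
$$\int_0^\infty e^{-2pt}\frac{(4st)^{2\ell}}{\ell!^2}\,dt\le\frac{(4s/p)^{2\ell}}{2p}.$$

On the other hand, fix $m^*$ drivers that control $\mathcal T$ in the infinite lattice. For any unit $f$ supported on $\mathcal T$, the norm $\|(e^{A_\Lambda t}-e^{At})f\|$ is at most twice the right side of (13). The finite Gramians therefore converge to a nonsingular one. Together these estimates give the following.

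**Theorem 3.** *Let $\mathcal T$ be an $n_1\times n_2$ rectangle, and let the finite lattice $\Lambda$ contain all nodes within graph distance $L$ of $\mathcal T$. For every placement of fewer than $m^*(n_1,n_2)$ drivers in $\Lambda$,*
$$\mu_{\min}\le t_f\,e^{8st_f}\left(\frac{(4st_f)^{L+1}}{(L+1)!}\right)^2 .$$
*If $p>4s$, then also, for every $t_f$,*
$$\mu_{\min}\le\frac{(4s/p)^{2L+2}}{2p\,(1-4s/p)^2}.$$
*In contrast, there is a fixed set of $m^*(n_1,n_2)$ drivers for which, at each fixed $t_f$, $\mu_{\min}$ converges as $L\to\infty$ to its positive infinite-lattice value.*

For the $21\times21$ square and fixed $t_f$, seven drivers thus have worst-case energy at least $e^{2L\log L-O(L)}$, however they are placed in each lattice. Eight suitably placed drivers keep the energy bounded, and the formula of [6] gives its limit.

## V. CONCLUSION

We have found the exact number of drivers that control a square in the uniform square lattice, and the sharp leading term for rectangles. This number marks how far the infinite-lattice method of [6] extends for these target sets. With fewer drivers, its output Gramian is always singular, and the worst-case energy of finite lattices diverges as the boundary recedes. With that many suitably placed drivers, the method is asymptotically exact.

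Several questions remain. Our optimal drivers are not explicit and may lie outside the target set, and we give no upper estimate for their limiting energy. We have not determined the exact rank deficiency when $n=3m-1$ with $m$ even. We also do not know whether the logarithm in Theorem 2 can be removed, or what the sharp constants are in higher dimensions.
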